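# Nonuniqueness of Global Minimizers for Open Sets of Initial Data in Semilinear Parabolic Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributed tracking problem for a semilinear heat equation with Neumann conditions and finite control bounds is studied. Casas and Tröltzsch gave an example in which two local minimizers survive small perturbations of the initial datum. We examine how far this extends to global minimizers. Without Tikhonov term, and under a nondegeneracy condition on the nonlinearity, a target is constructed for which all initial data near a given constant have at least two global minimizers. These are bang-bang and satisfy a spatially localized form of the usual measure condition on the adjoint state with every exponent $\lambda<1$. With exponent $\lambda=1$, or with a Tikhonov term, nonuniqueness is confined to a meagre set of initial data. In one space dimension, the localized condition coincides with the usual one. Finally, a problem for the Schlögl equation, with long horizon and no Tikhonov term, is given that has at least two global minimizers for every bounded initial datum.

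**Keywords** Semilinear parabolic equations · Bang-bang controls · Nonuniqueness of global minimizers · Unique continuation

**Mathematics Subject Classification** 35K58 · 49J20 · 49K20 · 49K40

## 1 Introduction

This paper deals with the problem

$$
\text{(P)}\qquad \min_{\alpha\le u\le\beta}\ J(u):=\frac12\int_Q (y_u-y_Q)^2\,dx\,dt+\frac\kappa2\int_Q u^2\,dx\,dt,
$$

where $Q=\Omega\times(0,T)$ and $y_u$ solves

$$
\partial_t y-\Delta y+f(y)=u\ \text{ in } Q,\qquad \partial_\nu y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0. \tag{1.1}
$$

Casas and Tröltzsch [5] proved that local minimizers of (P) satisfying a second order condition are stable under perturbations of $y_0$. For the controls in the case $\kappa=0$, they also imposed on the adjoint state $\varphi$ the condition

$$
|\{(x,t)\in Q:|\varphi(x,t)|\le a\}|\le Ca^\lambda\qquad\forall a>0, \tag{1.2}
$$

with some $\lambda\in(0,1]$; cf. [6]. For $f(y)=y^3-y$, they then constructed a problem that has two local minimizers for all $y_0$ close to zero. These minimizers have different objective values.

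We ask whether two *global* minimizers can persist in the same way. One expects that a suitable perturbation of $y_0$ breaks every tie. The answer turns out to depend on $\kappa$ and $\lambda$. To state it, we localize (1.2) in space:

$$
|\{(x,t)\in Q:|x-x_0|<r,\ |\varphi(x,t)|\le a\}|\le Cr^{n-1}a^\lambda\qquad\forall x_0\in\mathbb R^n,\ r>0,\ a>0. \tag{1.3}
$$

Condition (1.3) implies (1.2), and the two are equivalent for $n=1$. By a covering argument and Fubini's theorem, (1.3) holds with $\lambda=1$ if $\varphi$ is of class $C^1$ near $\bar Q$ and its space-time gradient does not vanish on its zero set.

Section 3 treats the cases in which the expectation is correct. By Theorem 3.1, the initial data with two global minimizers form a meagre set if $\kappa>0$. For $\kappa=0$, the same holds for the initial data with two global minimizers of which one satisfies (1.3) with $\lambda=1$.

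Section 4 contains the main result, Theorem 4.1, which shows that this exponent cannot be lowered. Let $\kappa=0$, and suppose that $f''$ does not vanish at the final value of one of the two trajectories with $u\equiv\alpha$ or $u\equiv\beta$ issuing from a constant $y_*$. We construct a bounded target such that every $y_0$ near $y_*$ has at least two global minimizers. All global minimizers satisfy (1.3) for every $\lambda<1$, and one of them satisfies the second order condition of [5]. The optimal states lose all dependence on $y_0$ at a fixed time $t_1$ and separate only afterwards.

In Sect. 5, we remove the smallness of $y_0-y_*$ for the Schlögl equation with the control bounds of [5], $\kappa=0$, and a long horizon. There we do not claim that the controls are bang-bang.

Problems with several global minimizers were found by Pighin [14] and by Christof and Hafemeyer [7], in both cases through the choice of the targets. The stability theory was developed further in [9], and differentiability of the value function at a unique minimizer with quadratic growth was proved in [10]. These works give no nonuniqueness on an open set of initial data, and we are not aware of an earlier result of this kind for bang-bang solutions of (P).

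Generic uniqueness with respect to the initial state is well studied for ordinary differential equations [1, 3]. For forward-backward parabolic systems, the backward uniqueness method of Lions and Malgrange [12] was used in [2, 4]. The case $\kappa>0$ of Theorem 3.1 follows these ideas, while the case $\kappa=0$ requires the new estimate of Lemma 3.1. Exact arrival at a prescribed state in finite time is familiar from singular arcs and from nonsmooth tracking terms [11]. In Theorem 4.1, it is produced by bang-bang controls and a quadratic objective. The iteration in Lemma 4.3 uses Widman's hole-filling device [15].

## 2 Assumptions and Preliminary Results

The following hypotheses are in force throughout. They place (P) in the setting of [5], without terminal observation.

**(A1)** $\Omega\subset\mathbb R^n$, $1\le n\le3$, is a bounded Lipschitz domain, and $0<T<\infty$.

**(A2)** $f\in C^2(\mathbb R)$, and $f'$ is bounded from below.

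**(A3)** $y_0\in L^\infty(\Omega)$, $y_Q\in L^\infty(Q)$, $-\infty<\alpha<\beta<\infty$, and $\kappa\ge0$.

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\Omega)$. Let $A$ be $-\Delta$ with Neumann conditions.

We take the following facts from [5, Theorems 2.1, 2.3, 2.4, 3.2, 4.2]. The admissible states are bounded in $L^\infty(Q)$, uniformly for bounded $y_0$, and (P) has a global minimizer. If the controls converge weakly\* and the initial data converge in $L^\infty(\Omega)$, then the states converge in $L^2(Q)$. Such limits of global minimizers are global minimizers. Every global minimizer $u$, with state $y$ and adjoint state $\varphi\in L^\infty(Q)$, satisfies

$$
-\partial_t\varphi+A\varphi+f'(y)\varphi=y-y_Q,\quad \varphi(T)=0,\qquad (\varphi+\kappa u)(\xi-u)\ge0\quad\forall\xi\in[\alpha,\beta]. \tag{2.1}
$$

A triple $(u,y,\varphi)$ with $\alpha\le u\le\beta$ that satisfies the state equation and (2.1) on a time interval $(\bar t,T)$ is called *stationary* there.

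We also use the principle of optimality. The restriction of a global minimizer to $(\bar t,T)$ solves the problem on this interval with initial state $y(\bar t)$, and it may be replaced by any other solution of that problem.

The semigroup $e^{-tA}$ is positive and contractive in every $L^q(\Omega)$. Its kernel $G_t$ obeys Gaussian bounds, which give, for $0<t\le2T$,

$$
G_t(x,x')\le \frac{C}{(\sqrt t+|x-x'|)^{n}},\qquad \|e^{-tA}g\|_\infty\le \frac{C}{t^{n/4}}\|g\|_2,\qquad \|Ae^{-tA}g\|_\infty\le \frac Ct\|g\|_\infty; \tag{2.2}
$$

see [8, Chap. 3] and [13, Chap. 6]. If $\partial_tz+Az+cz=g$ with bounded $c$, the comparison principle yields

$$
|z(t)|\le Ce^{-(t-t')A}|z(t')|+C\int_{t'}^te^{-(t-r)A}|g(r)|\,dr,\qquad t'<t. \tag{2.3}
$$

The analogous estimate holds for backward equations. We set $R(y,\bar y)=f(y)-f(\bar y)-f'(\bar y)(y-\bar y)$.

**Lemma 2.1** *Let $(\bar u,\bar y,\bar\varphi)$ be stationary on $(\bar t,T)$, and let $(u,y)$ solve the state equation there. With $v=u-\bar u$ and $z=y-\bar y$, we have*

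$$
\frac12\int_{\bar t}^T\!\!\int_\Omega\big[(y-y_Q)^2-(\bar y-y_Q)^2\big]=\langle\bar\varphi(\bar t),z(\bar t)\rangle+D_{\bar t}(u,y),
$$

*where*

$$
D_{\bar t}(u,y)=\int_{\bar t}^T\!\!\int_\Omega\Big[\bar\varphi v+\frac12z^2-\bar\varphi R(y,\bar y)\Big].
$$

**Proof** Test the adjoint equation with $z$ and use $\partial_tz+Az+f'(\bar y)z=v-R(y,\bar y)$. $\square$

**Lemma 2.2** *Let $(u_i,y_i,\varphi_i)$, $i=1,2$, be stationary with $|y_i|\le M$, and let $|f''|\le B$ on $[-M,M]$. Put $v=u_2-u_1$, $w=y_2-y_1$, and $p=\varphi_2-\varphi_1$. Then $pv\le-\kappa v^2$, and $|\varphi_1||v|\le|p||v|$ if $\kappa=0$. Moreover,*

$$
\frac{d}{dt}\langle p,w\rangle\le-\int_\Omega|p||v|\,dx-\int_\Omega\Big(1-\frac B2(|\varphi_1|+|\varphi_2|)\Big)w^2\,dx, \tag{2.4}
$$

*and, for $t<t'\le T$,*

$$
\|p(t)\|_2\le C\|p(t')\|_2+C(t'-t)^{1/2}\|w\|_{L^2(\Omega\times(t,t'))}, \tag{2.5}
$$

$$
\|p(t)\|_\infty\le C(t'-t)^{-n/4}\|p(t')\|_2+C\|w\|_{L^2(\Omega\times(t,t'))}^{1/2}. \tag{2.6}
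$$

*The constant $C$ depends on the triples only through $M$ and a bound for $|\varphi_1|$.*

**Proof** The first assertions follow from $(\varphi_1+\kappa u_1)v\ge0\ge(\varphi_2+\kappa u_2)v$. With a bounded function $c$, the differences satisfy

$$
\partial_tw+Aw+cw=v,\qquad -\partial_tp+Ap+f'(y_2)p=w-\varphi_1\,(f'(y_2)-f'(y_1)). \tag{2.7}
$$

A direct computation gives

$$
\frac{d}{dt}\langle p,w\rangle=\int_\Omega\big[pv-w^2+\varphi_1R(y_2,y_1)+\varphi_2R(y_1,y_2)\big]dx,
$$

which proves (2.4).

The right-hand side of the equation for $p$ is bounded by $C|w|$, so (2.5) follows from the backward form of (2.3). For (2.6), we use in addition

$$
\big\|e^{-\rho A}|w|\big\|_\infty\le\min\{C\rho^{-n/4}\|w\|_2,\,2M\}\le C\rho^{-n/8}\|w\|_2^{1/2}
$$

and Hölder's inequality with exponents $4/3$ and $4$. $\square$

## 3 Generic Uniqueness. Case $\kappa>0$ or $\lambda=1$

**Theorem 3.1** *Let $\mathcal N\subset L^\infty(\Omega)$ be the set of initial data for which (P) has two different global minimizers. If $\kappa=0$, require in addition that the adjoint state of one of them satisfies (1.3) with $\lambda=1$. Then $\mathcal N$ is meagre in $L^\infty(\Omega)$. In particular, it has no interior point.*

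Two lemmas prepare the proof. In both, we use the notation of Lemma 2.2 and assume that either $\kappa>0$, or $\kappa=0$ and $\varphi_1$ satisfies (1.3) with $\lambda=1$.

**Lemma 3.1** *Let $w(\bar t)=0$, and let $\psi\in C^1([\bar t,t'])$ satisfy $\psi'\le-\ell$ with $\ell\ge1$. Then*

$$
\int_{\bar t}^{t'}e^{2\psi}\|w\|_2^2\,dt\le C\ell^{-1/2}\int_{\bar t}^{t'}e^{2\psi}\int_\Omega|p||v|\,dx\,dt,
$$

*where $C$ is independent of $\psi$, $\ell$, $\bar t$, and $t'$.*

**Proof** Let $\kappa>0$. By (2.3),

$$
e^{\psi(t)}\|w(t)\|_2\le C\int_{\bar t}^te^{-\ell(t-r)}e^{\psi(r)}\|v(r)\|_2\,dr.
$$

Young's convolution inequality and $\kappa v^2\le|p||v|$ give the claim, even with the factor $\ell^{-2}$.

Let $\kappa=0$. By (2.3) and the semigroup property,

$$
\|w(t)\|_2^2\le C\int_{\Omega\times(\bar t,t)}\int_{\Omega\times(\bar t,t)}G_{2t-r-r'}(x,x')\,|v(x,r)|\,|v(x',r')|\,dx'dr'\,dx\,dr .
$$

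The integrand is symmetric in the two points. At the cost of a factor $2$, we may therefore restrict the inner integral to the set where $|\varphi_1(x',r')|\le a:=|\varphi_1(x,r)|$. There we use $|v(x',r')|\le\beta-\alpha$.

With $\rho=t-\max\{r,r'\}$, we have $2t-r-r'\ge\rho$ and $e^{2\psi(t)}\le e^{2\psi(r)}e^{-2\ell\rho}$. Multiplying by $e^{2\psi(t)}$, integrating in $t$, and using (2.2), we bound the left-hand side of the claim by

$$
C\int_{\bar t}^{t'}\!\!\int_\Omega e^{2\psi(r)}|v(x,r)|\int_0^\infty e^{-2\ell\rho}\int_{\{|\varphi_1|\le a\}}\frac{dx'\,dr'}{(\sqrt\rho+|x-x'|)^n}\,d\rho\,dx\,dr .
$$

We split the innermost integral at the radii $2^j\sqrt\rho$, $j\ge0$. By (1.3), it is at most

$$
C\sum_{j\ge0}(2^j\sqrt\rho)^{-n}(2^j\sqrt\rho)^{n-1}a\le Ca\rho^{-1/2}.
$$

Integration in $\rho$ gives $Ca\ell^{-1/2}$, and $|\varphi_1||v|\le|p||v|$ finishes the proof. $\square$

**Lemma 3.2** *If $y_1(0)=y_2(0)$ and $\varphi_1(0)=\varphi_2(0)$, then $u_1=u_2$.*

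**Proof** Let $[0,\bar t]$ be the largest interval on which $w=p=0$, and suppose that $\bar t<T$. We shift $\bar t$ to $0$ and take $h>0$ so small that $[0,2h]$ lies in the remaining horizon. For large $k$, put

$$
\psi(t)=\tfrac k2(3h-t)^2,\qquad \ell=kh,\qquad \Lambda=e^{\psi(h)}.
$$

On $[0,2h]$ we have $-3\ell\le\psi'\le-\ell$ and $\psi''=k$. Let $W$ and $P$ be the norms of $e^\psi w$ and $e^\psi p$ in $L^2(\Omega\times(0,h))$. Below, $C$ is independent of $h$ and $k$, and $C_h$ is independent of $k$.

Multiplying (2.4) by $e^{2\psi}$ and integrating by parts, we find

$$
\int_0^he^{2\psi}\int_\Omega|p||v|\le C(\Lambda^2+\ell PW+W^2).
$$

Together with Lemma 3.1, this implies for large $\ell$ that

$$
W^2\le C(\ell P^2+\Lambda^2). \tag{3.1}
$$

Let $\chi$ be a smooth cut-off function with $\chi=1$ on $[0,h]$ and $\chi(2h)=0$, and set $q=e^\psi\chi p$. By maximal regularity, $q\in H^1(0,2h;L^2(\Omega))\cap L^2(0,2h;D(A))$. Since $q(0)=q(2h)=0$,

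$$
\int_0^{2h}\|-\partial_tq+(A+\psi')q\|_2^2\,dt\ge-2\int_0^{2h}\langle\partial_tq,(A+\psi')q\rangle\,dt=k\int_0^{2h}\|q\|_2^2\,dt .
$$

The function inside the first norm is $e^\psi\big(\chi(-\partial_tp+Ap)-\chi'p\big)$. Hence (2.7) and (3.1) give

$$
kP^2\le C(P^2+W^2)+C_h\Lambda^2\le C(1+kh)P^2+C_h\Lambda^2 .
$$

We fix $h$ with $Ch\le1/2$. For large $k$, it follows that $P^2+W^2\le C_hk\Lambda^2$. Since $e^{\psi(t)}\ge\Lambda e^{kh(h-t)}$ on $(0,h)$, letting $k\to\infty$ shows that $w=p=0$ there. This contradicts the choice of $\bar t$. Thus $w=0$ in $Q$, and $v=0$. $\square$

**Proof of Theorem 3.1** Let $\{e_j\}\subset L^\infty(\Omega)$ be dense in $L^2(\Omega)$. Denote by $\mathcal N_{j,m}$ the set of $y_0$ having two global minimizers with

$$
\langle\varphi_2(0)-\varphi_1(0),e_j\rangle\ge1/m.
$$

By Lemma 3.2, these countably many sets cover $\mathcal N$. They are closed, by the convergence properties recalled in Sect. 2 and by (2.6) with $t'=T$.

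Let $V$ be the optimal value as a function of the initial datum. Lemma 2.1 with $v=0$ shows that the adjoint state $\varphi$ of any global minimizer for $y_0$ satisfies

$$
V(y_0+\xi e_j)\le V(y_0)+\xi\langle\varphi(0),e_j\rangle+C\xi^2,
$$

uniformly for bounded $y_0$ and $\xi$. Consequently, $\xi\mapsto V(y_0+\xi e_j)-C\xi^2$ is concave and Lipschitz on $[-1,1]$ for a suitable $C$. Its derivative jumps by at least $1/m$ at every $\xi\in(-1,1)$ with $y_0+\xi e_j\in\mathcal N_{j,m}$. There can be only finitely many such $\xi$, so $\mathcal N_{j,m}$ has empty interior. The last assertion follows from Baire's theorem. $\square$

**Remark 3.1** For $n=1$, the theorem applies to (1.2) itself. For $n=2,3$, we do not know whether (1.2) with $\lambda=1$ can replace (1.3).

## 4 A Problem with at Least Two Global Minimizers. Case $\kappa=0$

### 4.1 The Result

Let $z_v$ be the solution of $\partial_tz+Az+f'(y_u)z=v$, $z(0)=0$. The second order condition [5, (4.4)] holds at a control $u$ with adjoint state $\varphi$ if, for some $\mu,\tau'>0$,

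$$
J''(u)v^2=\int_Q\big(1-\varphi f''(y_u)\big)z_v^2\ge\mu\|z_v\|_{L^2(Q)}^2\quad\text{whenever } v=0 \text{ on }\{|\varphi|>\tau'\}. \tag{4.1}
$$

**Theorem 4.1** *Let $\kappa=0$, $y_*\in\mathbb R$, and $K>0$. Assume that, for some $u_0\in\{\alpha,\beta\}$, the solution of $y'+f(y)=u_0$, $y(0)=y_*$, satisfies $f''(y(T))\ne0$. Then there exist a target $y_Q\in L^\infty(0,T)$ independent of $x$, a time $t_1\in(0,T)$, and $\delta>0$ such that the following statements hold whenever*

$$
\|y_0-y_*\|_\infty\le K\quad\text{and}\quad\|y_0-y_*\|_2\le\delta .
$$

1. *Problem (P) has at least two global minimizers, and one of them satisfies (4.1).*
2. *The adjoint state of every global minimizer satisfies (1.3) for all $\lambda\in(0,1)$. In particular, all global minimizers are bang-bang.*
3. *All global minimizers coincide in $\Omega\times(0,t_1)$. Their state at time $t_1$, and the set of their restrictions to $\Omega\times(t_1,T)$, do not depend on $y_0$.*

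**Remark 4.1** These perturbations are of the type considered in [5], and they include a ball of $L^\infty(\Omega)$. The hypothesis holds for every non-affine $f$ if $f''(y_*)\neq0$ and $T$ is small. It also holds for the data of the example in [5], namely $f(y)=y^3-y$, $y_*=0$, $T=4$, $\alpha=0$, and $\beta=10$, with $u_0=\beta$.

### 4.2 The Problem

We prescribe an adjoint state $\bar\varphi(t)$ and compute the target from it. Near $t_1$, the function $\bar\varphi$ changes sign in infinitely many short bursts, each of which reduces a perturbation by a fixed factor. Near $T$, it has a peak that makes $J$ concave in some directions.

By the substitution $(u,y)\mapsto(-u,-y)$, we may assume that $f''(y(T))>0$. Let $M$ bound all admissible states with $\|y_0-y_*\|_\infty\le K$, and put

$$
B=1+\max_{|\xi|\le M}|f''(\xi)|,\qquad s=\frac1{2BT}.
$$

For $0<\sigma<T/6$, let $t_i=T-(4-i)\sigma$, $i=0,\dots,3$. For $k\ge0$, we set

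$$
r_k=\sigma e^{-\sqrt k},\qquad d_k=r_k-r_{k+1},\qquad N_k=\lceil1/d_k\rceil,\qquad h_k=\frac{d_ke^{-k^{3/4}}}{2N_k+2}.
$$

Since $d_k\ge\sigma e^{-\sqrt{k+1}}/(2\sqrt{k+1})$, we have

$$
\log(1/d_k)+\log N_k\le C(1+\sqrt k),\qquad\log(1/h_k)\le C(1+k^{3/4}). \tag{4.2}
$$

Consider the intervals

$$
I_k^-=(t_1-r_k,\,t_1-r_{k+1}),\qquad I_k^+=(t_1+r_{k+1},\,t_1+r_k),
$$

both of length $d_k$. Let $Z$ consist of $t_1$ and of all points $b-ih_k$, $0\le i\le N_k+1$, where $b$ is the right endpoint of $I_k^-$ or $I_k^+$. These points lie in the closed right half of the corresponding interval. In particular, $Z\subset[t_0+d_0/2,t_2]$.

On $[0,t_3]$, we define

$$
\bar\varphi(t)=\pm s\operatorname{dist}(t,Z),
$$

where the sign alternates at every point of $Z\setminus\{t_1\}$. It is positive on $(t_2,t_3]$. At $t=0$, it is positive if $u_0=\alpha$ and negative if $u_0=\beta$.

Let $\bar u=\beta$ where $\bar\varphi<0$, and $\bar u=\alpha$ elsewhere in $(0,T)$. Let $\bar y$ be the state of $\bar u$ with $\bar y(0)=y_*$. Because $\bar u=u_0$ on $(0,t_0)$, we can fix $\sigma$ so small that $2f_0:=f''(\bar y(T))>0$. We put $H=64/f_0$.

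Next, we take $\varepsilon>0$ so small that

$$
\varepsilon\le\sigma/4,\qquad s_1:=(\beta-\alpha)\varepsilon\le s,\qquad2s\varepsilon\le H,\qquad\exp\Big(2\varepsilon\max_{|\xi|\le M}|f'(\xi)|\Big)\le2,
$$

and that $f''\ge f_0$ on $[\bar y(t),\bar y(t)+(\beta-\alpha)\varepsilon]$ for $T-\varepsilon\le t\le T$. One more restriction on $\varepsilon$ is made in Lemma 4.1.

For parameters $0<\tau\le\min\{s\varepsilon,\varepsilon/4\}$ and $0\le\theta\le\tau$, we extend $\bar\varphi$ to $[t_3,T]$ by linear interpolation of the following values:

| $t$ | $t_3$ | $T-\varepsilon-\tau$ | $T-\varepsilon$ | $T-\varepsilon/2$ | $T$ |
|---|---|---|---|---|---|
| $\bar\varphi(t)$ | $s\sigma$ | $\theta+s_1\tau$ | $\theta$ | $H$ | $0$ |

On $I_*=(T-\varepsilon-\tau,T-\varepsilon)$, the slope is $-s_1$. All other slopes of $\bar\varphi$ have modulus between $s$ and $2H/\varepsilon$. Moreover,

$$
|\bar\varphi|\le\frac1{2B}\ \text{ on }(0,T-\varepsilon),\qquad0\le\bar\varphi\le H\ \text{ on }(T-\varepsilon,T). \tag{4.3}
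$$

Let $\mathcal I$ be the family of maximal intervals on which $\bar\varphi$ is affine. Up to finitely many members, it consists, for each $k$, of $O(N_k)$ intervals of length at most $h_k$ and a bounded number of length at most $d_k$. Since $d_k\le\sigma e^{-\sqrt k}$ and $h_k\le\sigma e^{-k^{3/4}}$, (4.2) yields

$$
\sum_{I\in\mathcal I}|I|^{1-\lambda}<\infty\qquad\forall\lambda<1. \tag{4.4}
$$

Finally, we define the bounded target

$$
y_Q=\bar y+\bar\varphi'-f'(\bar y)\bar\varphi .
$$

Then $(\bar u,\bar y,\bar\varphi)$ is stationary. The pair $(\bar u,\bar y)$ does not depend on $\varepsilon$, $\tau$, or $\theta$, and $y_Q$ depends continuously on $\theta$ in $L^\infty(0,T)$. All constants below are independent of $\tau$ and $\theta$.

**Lemma 4.1** *If $\varepsilon$ is small enough, the following holds. Let $\bar t\le t_3$, and let $(u,y)$ solve the state equation on $(\bar t,T)$ with $\alpha\le u\le\beta$ and $|y|\le M$. Then*

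$$
D_{\bar t}(u,y)\ge\frac18\|y-\bar y\|_{L^2(\Omega\times(\bar t,T))}^2-C\tau .
$$

*The term $C\tau$ can be omitted if $\theta=\tau$, or if $u=\bar u$ in $\Omega\times(t_3,T)$.*

**Proof** Put $v=u-\bar u$ and $z=y-\bar y$. By (4.3), the integrand of $D_{\bar t}$ is at least

$$
|\bar\varphi||v|+\tfrac14z^2-BHz^2\,\mathbf 1_{\{t>T-\varepsilon\}} .
$$

For $t>T-\varepsilon$, we apply (2.3) and average over $t'\in(t_3,t_3+\sigma/2)$. This gives

$$
\|z(t)\|_2^2\le C\|z\|_{L^2(\Omega\times(t_3,T))}^2+C\int_{t_3}^t\!\int_{t_3}^t\big\langle|v(r)|,e^{-(2t-r-r')A}|v(r')|\big\rangle\,dr'\,dr . \tag{4.5}
$$

By symmetry, we may restrict the double integral to $\bar\varphi(r')\le\bar\varphi(r)$, at the cost of a factor $2$. Its integrand is at most $(\beta-\alpha)\|v(r)\|_1$. Furthermore,

$$
|\{r'\in(t_3,T):\bar\varphi(r')\le a\}|\le3a/s+\tau\mathbf 1_{\{a\ge\theta\}} .
$$

Hence, with a constant $C_1$ independent of $\varepsilon$,

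$$
BH\int_{T-\varepsilon}^T\|z\|_2^2\,dt\le C_1\varepsilon\Big(\|z\|^2_{L^2(\Omega\times(t_3,T))}+\int_{t_3}^T\big(\bar\varphi+\tau\mathbf 1_{\{\bar\varphi\ge\theta\}}\big)\|v\|_1\,dt\Big).
$$

We fix $\varepsilon$ with $C_1\varepsilon\le1/8$ and obtain

$$
D_{\bar t}(u,y)\ge\frac78\int_{\bar t}^T|\bar\varphi|\,\|v\|_1\,dt+\frac18\|z\|^2_{L^2(\Omega\times(\bar t,T))}-\frac\tau8\int_{t_3}^T\mathbf 1_{\{\bar\varphi\ge\theta\}}\|v\|_1\,dt .
$$

All assertions follow. For $\theta=\tau$, the first term absorbs the last one. $\square$

### 4.3 Loss of the Initial Datum at Time $t_1$

In this subsection, $(u,y,\varphi)$ is stationary on $(T-5\sigma,T)$ with $|y|\le M$. We write

$$
v=u-\bar u,\qquad w=y-\bar y,\qquad p=\varphi-\bar\varphi,\qquad\omega=\|w\|_{L^2(\Omega\times(T-5\sigma,T))}.
$$

**Lemma 4.2** *As $\omega\to0$, the functions $p$ and $\partial_tp$ tend to zero in $L^\infty(\Omega\times(t_0,T))$, uniformly with respect to $\tau$, $\theta$, and the triple.*

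**Proof** For $p$, this is (2.6) with $t'=T$. Given $t\ge t_0$ and $0<h<\sigma$, choose $t'\in(t-h,t-h/2)$ with $\|w(t')\|_2^2\le2\omega^2/h$. Then (2.2) and (2.3) give

$$
\|w(t)\|_\infty\le Ch^{-n/4-1/2}\omega+Ch.
$$

Thus $w$ also tends to zero uniformly in $\Omega\times(t_0,T)$.

Both $w$ and $p$ are bounded solutions of heat equations with bounded right-hand sides on $(T-5\sigma,T)$, and $p(T)=0$. By the last estimate in (2.2), they are bounded in $C^{1/2}([t_0,T];L^\infty(\Omega))$. The functions $\bar y$ and $\bar\varphi$ are uniformly Lipschitz. Therefore

$$
g:=-\partial_tp+Ap=w-f'(y)\varphi+f'(\bar y)\bar\varphi
$$

is bounded in the same space, and it tends to zero uniformly. Duhamel's formula gives

$$
\partial_tp(t)=-e^{-(T-t)A}g(t)+\int_t^TAe^{-(r-t)A}\big(g(r)-g(t)\big)\,dr .
$$

The norm of the integrand in $L^\infty(\Omega)$ is at most $C(r-t)^{-1}\min\{\sup|g|,(r-t)^{1/2}\}$, and the claim follows. $\square$

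**Lemma 4.3** *There is $\omega_0>0$ such that $\omega\le\omega_0$ implies $|\partial_tp|\le s_1/2$ in $\Omega\times(t_0,T)$ and*

$$
y(t_1)=\bar y(t_1),\qquad\varphi(t_1)=0 .
$$

**Proof** By Lemma 4.2, we may assume that $|\partial_tp|\le s_1/2\le s/2$ and $|p|\le\min\{1/(4B),sh_0\}$ in $\Omega\times(t_0,T)$. Then (2.4) and (4.3) give

$$
\frac d{dt}\langle p,w\rangle\le-\frac14\int_\Omega\big(w^2+|p||v|\big)\,dx\qquad\text{on }(t_0,t_2). \tag{4.6}
$$

Put

$$
E_k=\int_{t_1-r_k}^{t_1+r_k}\int_\Omega\big(w^2+|p||v|\big)\,dx\,dt .
$$

By reducing $\omega_0$, we can make $E_0\le1$ as small as we wish. We prove by induction that, for some $\varrho<1$,

$$
E_k\le\varrho^kE_0\quad\text{and}\quad|p|\le sh_k\ \text{ in }\Omega\times[t_1-r_k,t_1+r_k]. \tag{4.7}
$$

This holds for $k=0$. Assume it for some $k$, and put $e_k=E_k-E_{k+1}$. Let $I$ be one of the intervals $I_k^\pm$, with right endpoint $b$.

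*Step 1: $p$ is small at a switching time.* Let $t^i=b-ih_k$ with $1\le i\le N_k$. For $|t-t^i|\le h_k/2$, we have $\bar\varphi=\pm s(t-t^i)$. Fix $x$ and write $\xi=p(x,t^i)$.

On one side of $t^i$, there is an adjacent interval of length $|\xi|/(2s)\le h_k/2$ on which $\bar\varphi$ has the sign opposite to $\xi$. On this interval, $|\bar\varphi|\le|\xi|/2$ and $|p(x,t)-\xi|\le|\xi|/4$. Hence $\varphi=\bar\varphi+p$ has the sign of $\xi$ there, and (2.1) forces $|v|=\beta-\alpha$. It follows that

$$
\int_{|t-t^i|<h_k/2}\int_\Omega|p||v|\,dx\,dt\ge\frac{3(\beta-\alpha)}{8s}\|p(t^i)\|_2^2 .
$$

These $N_k$ time intervals are disjoint and contained in $I$. Thus one of the $t^i$, say $t^*$, satisfies

$$
\|p(t^*)\|_2^2\le Ce_k/N_k\le Cd_ke_k. \tag{4.8}
$$

*Step 2: decay of the energy.* Choose $t$ in the left half of $I$ with $\|w(t)\|_2^2\le2e_k/d_k$. Since $t<t^*$, (2.5) and (4.8) give $\|p(t)\|_2^2\le Cd_ke_k$. Hence $|\langle p(t),w(t)\rangle|\le Ce_k$.

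We select such a time in $I_k^-$ and one in $I_k^+$, and we integrate (4.6) between them. This yields

$$
E_{k+1}\le C(E_k-E_{k+1}).
$$

Therefore $E_{k+1}\le\varrho E_k$ with $\varrho=C/(C+1)$, independently of $k$.

*Step 3: the pointwise bound.* Take $t^*\in I_k^+$ from Step 1. If $|t-t_1|\le r_{k+1}$, then $t^*-t\ge d_k/2$. So (2.6) and (4.8) give

$$
\|p(t)\|_\infty\le Cd_k^{-1}E_k^{1/4}\le Cd_k^{-1}\varrho^{k/4}E_0^{1/4}.
$$

By (4.2), the sequence $\varrho^{k/4}/(d_kh_{k+1})$ is bounded. If $E_0$ is small enough, the right-hand side is therefore at most $sh_{k+1}$, for all $k$ simultaneously. This proves (4.7).

From (4.7) we get $p(t_1)=0$, and hence $\varphi(t_1)=0$. Moreover, $E_k/r_k\to0$. Since $w\in C([t_0,T];L^2(\Omega))$, this implies $w(t_1)=0$. $\square$

### 4.4 Existence of a Second Global Minimizer

**Lemma 4.4** *Let $y_0=y_*$. For every $\tau$ as in Sect. 4.2, there is $\theta_*\in(0,\tau]$ such that, for $\theta=\theta_*$, both $\bar u$ and some control $\tilde u$ differing from $\bar u$ in $\Omega\times(t_3,T)$ are global minimizers.*

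**Proof** By Lemma 2.1, $J(u)-J(\bar u)=D_0(u,y_u)$. Let $\Theta$ be the set of $\theta\in[0,\tau]$ for which $\bar u$ is a global minimizer. It is closed, and $\tau\in\Theta$ by Lemma 4.1.

We claim that $0\notin\Theta$. Let $\theta=0$, take $u=\bar u+(\beta-\alpha)\mathbf 1_{I_*}$, and put $\zeta=(\beta-\alpha)\tau$. The function $z=y_u-\bar y$ is independent of $x$ and vanishes before $I_*$. By the choice of $\varepsilon$, we have $0\le z\le2\zeta$ everywhere. On $(T-\varepsilon,T)$, we also have $z\ge\zeta/2$ and $R(y_u,\bar y)\ge f_0\zeta^2/8$. The contributions to $D_0/|\Omega|$ satisfy

$$
\int_{I_*}\bar\varphi\,(u-\bar u)\,dt=\frac\varepsilon2\zeta^2,\qquad\int_{I_*}\Big(\frac{z^2}2-\bar\varphi R\Big)dt\le3\tau\zeta^2,
$$

$$
\int_{T-\varepsilon}^T\Big(\frac{z^2}2-\bar\varphi R\Big)dt\le2\varepsilon\zeta^2-\frac{H\varepsilon}2\cdot\frac{f_0\zeta^2}8=-2\varepsilon\zeta^2 .
$$

Their sum is negative because $\tau\le\varepsilon/4$. This proves the claim, and $\theta_*:=\min\Theta$ is positive.

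Take $\theta_j\uparrow\theta_*$ with $\theta_j<\theta_*$, and associated global minimizers $u_j$. They satisfy $D_0(u_j,y_{u_j})<0$. A subsequence converges weakly\* to a control $\tilde u$. Since the states and the targets converge in $L^2(Q)$, $\tilde u$ is a global minimizer for $\theta_*$.

Suppose that $\tilde u=\bar u$ in $\Omega\times(t_3,T)$. Then Lemma 4.1 gives $y_{\tilde u}=\bar y$. By Lemma 4.2, the adjoint differences $p_j$ and their time derivatives tend to zero uniformly in $\Omega\times(t_0,T)$. For $\theta=\theta_j$ and large $j$, we have $\bar\varphi\ge\theta_*/2$ on $[t_3,T-\varepsilon/2]$ and $\bar\varphi=2H(T-t)/\varepsilon$ on $[T-\varepsilon/2,T]$.

As $p_j(T)=0$, the adjoint state of $u_j$ is therefore positive in $\Omega\times(t_3,T)$ for large $j$. Hence $u_j=\alpha=\bar u$ there. Lemma 4.1 now yields $D_0(u_j,y_{u_j})\ge0$, a contradiction. $\square$

### 4.5 Perturbed Initial Data

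**Proof of Theorem 4.1** We take $\theta=\theta_*$, with $\tau$ still to be fixed. Let $u$ be a global minimizer for $y_0$, with state $y$ and adjoint state $\varphi$. Let $y^\circ$ be the state generated by $\bar u$ from $y_0$. Then $\|y^\circ-\bar y\|_{L^2(Q)}\le C\delta$. Optimality and Lemma 2.1 give

$$
D_0(u,y)\le D_0(\bar u,y^\circ)\le C\delta^2 .
$$

By Lemma 4.1, $\|y-\bar y\|_{L^2(Q)}^2\le C(\tau+\delta^2)$. We fix $\tau$ and $\delta$ so small that Lemma 4.3 applies and that, by (2.6),

$$
|\varphi-\bar\varphi|\le\min\{1/(4B),\,sd_0/4\}\quad\text{in }Q. \tag{4.9}
$$

*Assertion 3.* Lemma 4.3 gives $y(t_1)=\bar y(t_1)$ and $\varphi(t_1)=0$. By (4.3) and (4.9), $|\varphi|\le3/(4B)$ on $(0,t_1)$. For two global minimizers with the same $y_0$, the quantity $\langle p,w\rangle$ vanishes at $0$ and at $t_1$. So (2.4) shows that they coincide on $(0,t_1)$.

Let $\mathcal T$ be the solution set of the problem on $(t_1,T)$ with initial state $\bar y(t_1)$. It does not depend on $y_0$. By the principle of optimality, it is exactly the set of restrictions of the global minimizers.

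*Assertion 1.* Applying assertion 3 to $y_0=y_*$, we see that $\mathcal T$ contains the restrictions of $\bar u$ and $\tilde u$. These are different. Hence there are at least two global minimizers for every $y_0$ under consideration.

Consider the one that equals $\bar u$ after $t_1$. Its state and adjoint state equal $\bar y$ and $\bar\varphi$ there. Put $\tau'=\theta_*/2$, and define $t_4\in(T-\varepsilon/2,T)$ by $\bar\varphi(t_4)=\tau'$. A direction $v$ as in (4.1) vanishes on $(t_3,t_4)$. Outside $(T-\varepsilon,t_4)$, we have $1-\varphi f''(y)\ge1/4$. Estimate (4.5) applies to $z_v$ for $T-\varepsilon<t<t_4$, and its last term is zero. Thus

$$
J''(u)v^2\ge\frac14\|z_v\|_{L^2(Q)}^2-BH\int_{T-\varepsilon}^{t_4}\|z_v\|_2^2\,dt\ge\frac18\|z_v\|_{L^2(Q)}^2 .
$$

*Assertion 2.* On $(0,t_0)$, we have $|\bar\varphi|\ge sd_0/2$, and hence $|\varphi|\ge sd_0/4$ by (4.9). On $I\cap(t_0,T)$ with $I\in\mathcal I$, Lemma 4.3 shows that $\varphi(x,\cdot)$ is monotone with slope of modulus at least $s_1/2$. For almost every $x$ and all $a<sd_0/4$, it follows that

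$$
|\{t:|\varphi(x,t)|\le a\}|\le\sum_{I\in\mathcal I}\min\{|I|,4a/s_1\}\le(4a/s_1)^\lambda\sum_{I\in\mathcal I}|I|^{1-\lambda}.
$$

By (4.4), this is at most $C_\lambda a^\lambda$. After enlarging $C_\lambda$, the bound holds for all $a>0$. A ball of radius $r$ meets $\Omega$ in a set of measure at most $Cr^{n-1}$, so integration in $x$ gives (1.3). $\square$

**Remark 4.2** By assertion 3, the different global minimizers share both $y(0)$ and $\varphi(0)$. Hence Lemma 3.2 is false for every $\lambda<1$.

## 5 An Example with Arbitrary Initial Data

**Theorem 5.1** *Let $f(y)=y^3-y$, $\alpha=0$, $\beta=10$, and $\kappa=0$. For every sufficiently large $T$, there is a target $y_Q\in L^\infty(0,T)$ such that (P) has at least two global minimizers for every $y_0\in L^\infty(\Omega)$.*

**Proof** For $|\xi|\ge3$ and $0\le u\le10$, we have $(u-f(\xi))\operatorname{sign}\xi\le-|\xi|^3/2$. By comparison, the bound $|y|\le3$ is preserved in time, and every admissible state satisfies it after one unit of time.

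We carry out the construction of Sect. 4 on $(0,4)$, with $y_*=0$, $u_0=\beta$, $K=M=3$, and $\theta=\theta_*$. The parameter $\tau$ will be reduced once more below. As shown in Sect. 4.5, the problem on $(t_1,4)$ with initial state $\bar y(t_1)$ has at least two solutions.

Let $\hat t=\min Z>1$ and $\hat y=\bar y(\hat t)$. On $(0,\hat t)$, the state $\bar y$ solves $\bar y'=10-f(\bar y)$. It is increasing, stays below the root of $f=10$, and satisfies $\bar y'\ge4$ as long as $\bar y\le2$. Hence $\hat y\ge2$ and $6\le f(\hat y)<10$.

After a translation in time, it suffices to work on $(-L,4)$ with large $L$. We keep $\bar u$, $\bar y$, $\bar\varphi$, and $y_Q$ on $(\hat t,4)$, and we redefine them on $(-L,\hat t)$ by

$$
\bar u=f(\hat y),\qquad\bar y=y_Q=\hat y,\qquad\bar\varphi=0 .
$$

Since $\bar\varphi(\hat t)=0$, this triple is stationary. Lemmas 4.1–4.3 remain valid, with constants independent of $L$. Indeed, to the left of $\hat t$ their proofs use only stationarity, the bounds $|\bar y|\le M$ and $|\bar\varphi|\le1/(2B)$, and Lipschitz bounds for $\bar y$ and $\bar\varphi$.

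Let $u$ be a global minimizer for an arbitrary initial datum at time $-L$, with state $y$. Put $z=y-\bar y$ and

$$
F(\bar t)=\int_{\bar t}^4\|z\|_2^2\,dt .
$$

For $1-L\le\bar t\le\hat t$, let $y^\circ$ be the state generated by $\bar u$ from $y(\bar t)$ at time $\bar t$. Since $\hat y\ge2$,

$$
(f(\xi)-f(\hat y))(\xi-\hat y)=(\xi^2+\xi\hat y+\hat y^2-1)(\xi-\hat y)^2\ge2(\xi-\hat y)^2 .
$$

Thus $\|y^\circ(t)-\bar y(t)\|_2\le e^{-2(t-\bar t)}\|z(\bar t)\|_2$ up to time $\hat t$. On $(\hat t,4)$, this difference grows at most by a fixed factor. The principle of optimality and Lemma 2.1 give

$$
D_{\bar t}(u,y)\le D_{\bar t}(\bar u,y^\circ)\le C\|z(\bar t)\|_2^2 .
$$

By Lemma 4.1, we conclude that

$$
F(\bar t)\le C_2\big(\|z(\bar t)\|_2^2+\tau\big)=-C_2F'(\bar t)+C_2\tau,
$$

where $C_2$ is independent of $L$, $\tau$, and the initial datum. In particular, $F(1-L)\le C_2(36|\Omega|+\tau)$. Integrating the differential inequality, we obtain

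$$
F(4-5\sigma)\le Ce^{-L/C_2}+C_2\tau .
$$

We choose $\tau$ with $C_2\tau\le\omega_0^2/2$. For all sufficiently large $L$, we then have $F(4-5\sigma)\le\omega_0^2$, whatever the initial datum. Lemma 4.3 yields $y(t_1)=\bar y(t_1)$. The restriction of $u$ to $(t_1,4)$ can therefore be replaced by either of two different solutions of the problem on that interval. This gives two global minimizers. $\square$

**Remark 5.1** By Theorem 3.1, adding a Tikhonov term with any $\kappa>0$ to this example restores uniqueness for a dense set of initial data.
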